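\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\title{Width and Depth of Semi-Myopic Sensing Plans\\ for Normally Distributed Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\unit}{\mathbf{e}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\maketitle

\begin{abstract}
One of $n\ge2$ items is to be selected after noisy measurements that cost $c$ each. A semi-myopic scheme finds the best batch of measurements that obeys a constraint, makes one measurement from it (here, of its least-measured item), and plans again. We ask how the regret, costs included, depends on the constraint. We assume a fixed nondegenerate normal prior, normal noise of common variance, linear utility and no budget, and let $c\to0$.

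The ``blinkered'' scheme, whose batches involve a single item, has regret $\Omega(c^{1/2}\log^{1/4}(1/c))$ for every such prior. It is thus worse, by an unbounded factor, than a fixed plan that measures all items equally often. The bound is tight for independent items and, more generally, for Gaussian free fields. Under other dependencies the exponent can be arbitrarily close to zero. Batches of two items, however, attain the optimal order $c^{2/3}$ for every such prior. For free fields we find the order of the regret under every limit on the number of items in a batch and on the number of measurements per item.
\end{abstract}

\section{INTRODUCTION}

An agent that pays for its observations must decide what to observe and when to stop. A basic instance is the selection problem, in which the agent measures items of unknown value and then keeps one. Optimal policies are hard to compute, so measurements are commonly chosen by an estimate of their value of information (VOI) \cite{RW}.

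Tolpin and Shimony \cite{TS} arranged such estimates into a \emph{semi-myopic} family. A member of the family evaluates every batch of measurements allowed by a constraint, and goes on measuring while some batch is worth its cost. The pure myopic scheme allows one measurement, the omni-myopic scheme one per item, the blinkered scheme any number on one item, and the exhaustive scheme anything. In their experiments, which used small budgets, omni-myopic was about as good as myopic, while blinkered was much better and nearly matched exhaustive. They named strong dependencies between items as a remaining cause of early termination.

We ask which batches a scheme must consider in order to be nearly optimal, and how much it loses by omitting the others. Let a batch contain at most $w$ items (the \emph{width}) and at most $h$ measurements of each (the \emph{depth}), and let the scheme measure the least-measured item of its best batch. We fix a nondegenerate normal prior, take linear utility and a common normal noise, impose no budget, and let the measurement cost $c$ tend to zero. Put
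\begin{equation}\label{eq:scales}
L=\log\frac1c,\qquad T=\lceil c^{-2/3}\rceil,\qquad H=\min(h,T),\qquad \ell=\log\frac{eT}{H}.
\end{equation}
Suppose that the prior is a Gaussian free field. This class contains independent items, the chain model of \cite{TS}, and its analogue on grids. We prove that, uniformly in $w$ and $h$, the regret satisfies
\begin{equation}\label{eq:main}
R_{w,h}\ \asymp\ \frac1{H\ell}\ +\
\begin{cases} c^{1/2}L^{1/4} & \text{if } w=1,\\ 0 & \text{if } w\ge2.\end{cases}
\end{equation}
The constants depend on the prior. All the lower bounds, and the upper bound for $w\ge2$, hold for every nondegenerate normal prior. Table~\ref{tbl} lists the main cases.

\begin{table}[h]
\centering
\begin{tabular}{l|c c l}
scheme & width & depth & order of regret\\ \hline
pure myopic & $1$ & $1$ & $1/\log(1/c)$\\
omni-myopic & $n$ & $1$ & $1/\log(1/c)$\\
blinkered & $1$ & $\infty$ & $c^{1/2}\log^{1/4}(1/c)$\\
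two items & $2$ & $\infty$ & $c^{2/3}$\\
exhaustive & $n$ & $\infty$ & $c^{2/3}$\\
optimal policy & & & $c^{2/3}$
\end{tabular}
\caption{Regret as $c\to0$ for a fixed free field prior.}\label{tbl}
\end{table}

A fixed plan has regret $O(c^{1/2})$. Thus the blinkered scheme eventually loses to a plan that does not adapt at all, even for independent items. Outside the class of free fields its regret can exceed $c^{\varepsilon}$, for any given $\varepsilon>0$. A second item in the batch removes both defects, and further items change the regret by at most a constant factor.

We first define the schemes and give a pathological example for blinkered VOI. We then bound the value of a batch and the length of a run, and use these bounds to prove (\ref{eq:main}). Related work is discussed at the end.

\section{BACKGROUND}

We state the problem and the schemes, and express VOI through comparisons between pairs of items.

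\subsection{The Selection Problem}

We are given:
\begin{itemize}
\item $n\ge2$ items with values $x\sim\mathcal N(\mu^0,\Lambda^{-1})$, where $\Lambda$ is positive definite;
\item measurements of any item $i$, each returning $x_i$ plus an independent $\mathcal N(0,1)$ error (any other common variance can be scaled to $1$);
\item a cost $c>0$ per measurement.
\end{itemize}
A policy that makes $\tau$ measurements and selects item $\alpha$ has \emph{regret}
\[
R=\E\bigl[\max_i x_i-x_\alpha+c\tau\bigr].
\]
Minimizing regret is the same as maximizing net utility. The infimum over all policies is $R^*$.

\begin{dfn}
The prior is a \emph{free field} if $\Lambda$ has nonpositive off-diagonal entries and nonnegative row sums.
\end{dfn}

Equivalently, $x^\top\Lambda x$ is a nonnegative combination of terms $x_i^2$ and $(x_i-x_j)^2$.

Suppose that item $i$ has been measured $N_i$ times, with average outcome $\bar y_i$ (zero if $N_i=0$). We call $t_i=1+N_i$ its \emph{count}. The current belief is $\mathcal N(\mu,\Sigma)$, where
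\begin{equation}\label{eq:post}
\Sigma=(\Lambda+\diag N)^{-1},\qquad \mu=\bar y+\Sigma\Lambda(\mu^0-\bar y).
\end{equation}
The \emph{leader} $\alpha$ is an item with the greatest $\mu_i$. Let $U$ be the current conditional expectation of $\max_i x_i-x_\alpha$. A policy that selects the leader has $R=\E[U_\tau+c\tau]$.

The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, and positive constants named $a$ or $C$, depend only on the prior (including $n$). Unnumbered constants may change between occurrences. Throughout, $c$ is below a threshold that depends only on the prior. Note that $H\ell\le T$, since $u\log(eT/u)$ increases on $(0,T]$.

\subsection{Width and Depth}

A \emph{batch} is a vector $B$ of nonnegative integers, with size $|B|=\sum_iB_i$. Its intrinsic VOI is
\[
V(B)=\E\max_i\mu_i'-\max_i\mu_i ,
\]
where $\mu'$ is the mean after $B_i$ further measurements of each item $i$, and the expectation is under the current belief.

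\begin{dfn}
Let $1\le w\le n$ and $h\in\{1,2,\dots,\infty\}$. A batch is \emph{allowed} if it has at most $w$ nonzero entries, each at most $h$. Let $W\ge0$ be the maximum of $V(B)-c|B|$ over allowed batches, including $B=0$. If $W=0$, the \emph{$(w,h)$-scheme} stops and selects the leader. Otherwise it takes a maximizer $B^*$, measures once an item of least count among those in $B^*$, and repeats. Its regret is $R_{w,h}$.
\end{dfn}

The maximum exists because $V(B)\le U$. Ties are broken by any measurable rule. In \cite{TS} the scheme makes the ``best'' measurement of $B^*$, without a formal criterion. The least-count rule is our choice, and it is immaterial when $w=1$.

\subsection{Pairwise Estimates}

For a standard normal $Z$ with density $\phi$, and $d\ge0$, let $f(s,d)=\E(sZ-d)^+$. With $z=d/s$,
\begin{equation}\label{eq:f}
f(s,d)=s\,\phi(z)\int_0^\infty ue^{-uz-u^2/2}\,du\ \asymp\ \frac{s}{1+z^2}\,e^{-z^2/2}.
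\end{equation}
The integral decreases in $z$ and is at most $1$. Hence $f(s,d)\le se^{-z^2/2}$, the function $f$ decreases in $d$, the ratio $f(s,d)/s$ is nondecreasing in $s$, and
\begin{equation}\label{eq:shift}
f\bigl((p+u)^{-1/2},d\bigr)\le e^{-ud^2/2}f(p^{-1/2},d)\qquad(p>0,\ u\ge0).
\end{equation}

For a pair $\{i,j\}$, let $D=x_i-x_j$. Let $v$ be its current variance, $v^0$ its prior variance, and $\Delta=|\mu_i-\mu_j|$ the \emph{gap}. Put
\[
P=1/v,\qquad z=\Delta\sqrt P,\qquad Q=P(1+z^2),\qquad r=f(\sqrt v,\Delta).
\]
Let $b(B)$ be the standard deviation of the change that batch $B$ makes in the mean of $D$. For $k$ measurements of any one item $l$,
\begin{equation}\label{eq:single}
b(k\unit_l)^2=\frac{\Cov(D,x_l)^2}{\Sigma_{ll}+1/k}.
\end{equation}
A pair is \emph{leading} if it contains the leader. Since $V(B)=\E\max_{j\ne\alpha}(\mu_j'-\mu_\alpha')^+$, and similarly for $U$,
\begin{equation}\label{eq:pairs}
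\max f(b(B),\Delta)\le V(B)\le\sum f(b(B),\Delta),\qquad \max r\le U\le\sum r,
\end{equation}
where the maxima and sums are over leading pairs.

\subsection{Blinkered Scheme: Shortcomings}

The following informal argument explains the exponent $1/2$. Take two independent items that are known equally well. Perfect knowledge of both reverses their order with probability about $e^{-z^2/2}$. Perfect knowledge of one resolves only half the variance of $D$, and reverses the order with probability about $e^{-z^2}$. The blinkered scheme stops when the second quantity falls to about $c$. The first, which governs the actual loss, is then about $\sqrt c$.

\subsection{Pathological Example}

With dependencies, a single item may resolve far less than half of the variance.

\begin{thm}\label{th:example}
For every $\varepsilon>0$ there is a nondegenerate normal prior on three items such that $R_{1,h}\ge c^\varepsilon$ for all $h$ and all sufficiently small $c$.
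\end{thm}

\begin{proof}
Fix $K\ge2$. Let $Y,Y',Z$ be independent standard normal variables, and
\[
x_1=KZ,\qquad x_2=KZ+Y+Y',\qquad x_3=K^2Y .
\]
All prior means are zero, so initially
\[
V(k\unit_i)=\phi(0)\,\frac{\max_j\Sigma_{ij}-\min_j\Sigma_{ij}}{\sqrt{\Sigma_{ii}+1/k}} .
\]
For every $k$ the fraction is at most $K$ for item 1, at most $2/K$ for item 2, and at least $K^2/\sqrt2$ for item 3. So item 3 is measured first.

After this measurement $Y$ has variance $1/(K^4+1)$. Write its mean as $-d$, where $d$ is a centered normal variable with variance between $1/2$ and $1$. Then $\mu=(0,-d,-K^2d)$. Suppose that $d\in[d_0,d_0+1]$ with $d_0=3\sqrt L/K$. This has probability at least $c^{9/K^2+o(1)}$.

By (\ref{eq:single}), every single-item batch now has $b\le2/K$ for the pair $\{1,2\}$. It has $b\le\sqrt v\le2K$ for the pair $\{1,3\}$. By (\ref{eq:pairs}), its value is at most
\[
f(2/K,d)+f(2K,K^2d)\le3Ke^{-K^2d^2/8}\le3Kc^{9/8}<c .
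\]
The scheme therefore stops, while $U\ge f(1,d_0+1)=c^{9/(2K^2)+o(1)}$. Hence $R_{1,h}\ge c^{14/K^2}$ for small $c$, and it suffices to take $K^2\ge14/\varepsilon$.
\end{proof}

\section{REGRET OF SEMI-MYOPIC SCHEMES}

We begin with estimates common to all the schemes. We then prove (\ref{eq:main}) in four parts, as Theorems~\ref{th:depth}--\ref{th:upper1}. The prior is an arbitrary nondegenerate normal distribution unless stated otherwise.

\subsection{Value of a Batch}

For a pair, let $l$ be a member of larger current variance, and let $\rho$ be the current correlation between $x_l$ and $D$.

\begin{lem}\label{lem:cov}
The following hold in every state, for every pair $\{i,j\}$ and every $k\ge1$.
\begin{enumerate}
\item[(a)] $\Sigma_{ii}=1/t_i+O(t_i^{-2})$, \ $\Sigma_{ij}=O(1/(t_it_j))$, \ $|\mu_i-\bar y_i|\lesssim(1+\|\bar y\|)/t_i$, \ and $P\asymp\min(t_i,t_j)$.
\item[(b)] If all entries of $B$ are at most $k$ and all its items have count at least $t$, then $b(B)^2\lesssim k/(t(t+k))$.
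\item[(c)] $b(k\unit_i+k\unit_j)^{-2}\le P+2P^2/k$, \ $b(k\unit_l)^{-2}\le P/\rho^2+4P^2/k$, \ and $\rho^2\gtrsim1$.
\item[(d)] If the prior is a free field and $v<v^0$, then $\rho^{-2}\le2+v/(v^0-v)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Write $\Sigma^{-1}=\Gamma+A$, with $\Gamma=\diag(t_i)$ and $A=\Lambda-I$. Then
\[
\Sigma=\Gamma^{-1}-\Gamma^{-1}(A-A\Sigma A)\Gamma^{-1},
\]
and $\Sigma\preceq\Lambda^{-1}$ is bounded. This gives the first two claims, and (\ref{eq:post}) gives the third. The fourth follows from $a\Gamma\preceq\Sigma^{-1}\preceq C\Gamma$.

(b) Measuring an item $m$ lowers $\tr\Sigma$ by $\|\Sigma\unit_m\|^2/(1+\Sigma_{mm})\lesssim t_m^{-2}$. The variance $b(B)^2$ is at most twice the total decrease of the trace, and $\sum_{u=t}^{t+k-1}u^{-2}\le2k/(t(t+k))$.

(c) The difference between the two new sample means is $D$ plus noise of variance $2/k$. It alone resolves variance $v^2/(v+2/k)$, which gives the first claim. Next, $|\Cov(D,x_l)|=\Sigma_{ll}-\Sigma_{ij}\ge v/2$. With (\ref{eq:single}) this gives the second claim. It also gives $\rho^2\ge v/(4\Sigma_{ll})$, which is bounded below by (a).

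(d) Let $S=\Sigma^{-1}$, and let $o$ index the items outside the pair. The block $S_{oo}$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. The derivative of this inverse in $N_m$, for $m\in o$, is $-S_{oo}^{-1}\unit_m\unit_m^\top S_{oo}^{-1}$. So the inverse is entrywise nonincreasing in $N$.

The precision matrix of $(x_i,x_j)$ is a Schur complement of $S$. Its quadratic form is $\kappa(x_i-x_j)^2+g_ix_i^2+g_jx_j^2$, where
\[
\kappa=-\Lambda_{ij}+\Lambda_{io}S_{oo}^{-1}\Lambda_{oj},\qquad
g_i=(S\mathbf 1)_i-\Lambda_{io}S_{oo}^{-1}(S\mathbf 1)_o ,
\]
and likewise for $g_j$. Thus $g_i,g_j\ge0$, and $\kappa$ lies between $0$ and its prior value $\kappa^0$.

Say $l=i$, so that $g_i\le g_j$. Inverting the $2\times2$ matrix gives $P=\kappa+g$, where $g=g_ig_j/(g_i+g_j)\le g_j/2$. Given $x_i$, the variance of $D$ is $1/(\kappa+g_j)\le1/(P+g)$. Hence $1-\rho^2\le P/(P+g)$. Finally $g\ge P-\kappa^0\ge P-1/v^0$, so
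\[
\rho^{-2}\le1+\frac Pg\le1+\frac{P}{P-1/v^0}=2+\frac v{v^0-v}.\qedhere
\]
\end{proof}

The next lemma compares the value that a scheme sees with the loss $r$ that it faces.

\begin{lem}\label{lem:value}
For a leading pair $\{i,j\}$ and any $k\ge1$,
\[
V(k\unit_i+k\unit_j)\gtrsim r\,e^{-6Q/k},\qquad
V(k\unit_l)\gtrsim r\,e^{-6Q/k}\,e^{-(\rho^{-2}-1)z^2/2}.
\]
\end{lem}

\begin{proof}
Let $\lambda=\rho^{-2}+4P/k\ge1$. By (\ref{eq:pairs}), Lemma~\ref{lem:cov}(c) and (\ref{eq:f}),
\[
V(k\unit_l)\ge f\bigl((\lambda P)^{-1/2},\Delta\bigr)\gtrsim r\,\lambda^{-3/2}e^{-(\lambda-1)z^2/2}.
\]
Now $\lambda\le\rho^{-2}e^{4P/k}$ gives $\lambda^{-3/2}\gtrsim e^{-6P/k}$, and $6P+2Pz^2\le6Q$. This proves the second bound. The first follows in the same way, with $1$ in place of $\rho$.
\end{proof}

Pairs with large $Q$ cause little loss on average, whatever the policy.

\begin{lem}\label{lem:tie}
For any policy, any fixed pair and any $u>0$, we have $\E[r;\,Q\ge u]\lesssim1/u$ at every bounded stopping time.
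\end{lem}

\begin{proof}
The posterior density of $D$ at zero is $p=\sqrt P\phi(z)$. Each measurement changes the mean of $D$ by a centered normal variable whose variance is the decrease in $v$, so $p$ is a martingale. By (\ref{eq:f}), $r\asymp p/Q$. Optional stopping gives the claim.
\end{proof}

In particular, measuring every item $k$ times gives $Q\gtrsim k$ for all pairs, and regret $O(1/k+ck)$. For $k=\lceil c^{-1/2}\rceil$, this \emph{fixed plan} has regret $O(c^{1/2})$.

\subsection{Length of a Run}

An item with a high count is measured only if the top two items are both well known and close.

\begin{lem}\label{lem:step}
Suppose that the $(w,h)$-scheme is about to measure an item of count $t$. Let $P$ and $\Delta$ refer to the leader and the runner-up. Then:
\begin{enumerate}
\item[(a)] $W\le V(B^*)\lesssim t^{-1/2}e^{-at\Delta^2}$, and $t\lesssim1/c$;
\item[(b)] $P\gtrsim t$;
\item[(c)] $\Delta^2\lesssim t^{-2}\,m\log(e+T/m)$ for $m=t$, and also for $m=h$ if $h$ is finite.
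\end{enumerate}
\end{lem}

\begin{proof}
Let $k\le h$ be the largest entry of $B^*$. All items of $B^*$ have count at least $t$, and $\Delta$ is the smallest leading gap. By (\ref{eq:pairs}) and Lemma~\ref{lem:cov}(b),
\begin{equation}\label{eq:step}
ck<V(B^*)\le nf(s,\Delta),\qquad s^2=\frac{C_1k}{t(t+k)}\le\frac{C_1\min(k,t)}{t^2}.
\end{equation}
This gives (a).

(b) By Lemma~\ref{lem:cov}(c), $k$ measurements of one of the top two items have $b^2\gtrsim k/(P(P+k))$. If $P/t$ were below a small enough constant, we would have $b>ns$. That batch would then be worth at least $f(b,\Delta)\ge(b/s)f(s,\Delta)>V(B^*)$. It is allowed and costs no more than $B^*$, a contradiction.

(c) The function $m\log(e+T/m)$ increases, so it is enough to treat $m=\min(h,t)$. Put $\bar s^2=C_1m/t^2\ge s^2$. We may assume that $\Delta\ge\bar s$. By (\ref{eq:f}) and (\ref{eq:step}),
\[
ck\lesssim\frac{s^2}{\Delta}e^{-\Delta^2/(2s^2)}\lesssim\frac k{t\sqrt m}\,e^{-\Delta^2/(2\bar s^2)} .
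\]
Hence $e^{\Delta^2/(2\bar s^2)}\lesssim1/(cm^{3/2})\le(T/m)^{3/2}$, as required.
\end{proof}

By part (a), $\tau$ is bounded. Let $M$ be the largest count at termination, so that $\tau\le nM$.

\begin{lem}\label{lem:tail}
For every $(w,h)$-scheme and integer $t\ge1$, $\Pr(M>t)\lesssim t^{-1/2}\log^{1/2}(e+T/t)$. Consequently, for $q\in\{3/4,1\}$ and $u\ge1$,
\begin{align*}
\E\min(M,T)^q&\lesssim T^{q-1/2}, & \E M&\lesssim c^{-1/2},\\
\E[M^{1/4};\,M\ge u]&\lesssim L^{1/2}u^{-1/4}, & \E M^{1/4}&\lesssim L^{1/4}.
\end{align*}
\end{lem}

\begin{proof}
If $M>t$, there is a first time at which an item of count $t$ is about to be measured. At that time, by Lemma~\ref{lem:step}, the top pair has
\[
\Delta+\sqrt v\le\eta:=Ct^{-1/2}\log^{1/2}(e+T/t).
\]
Given the history, this pair has $|D|\le\eta$ with probability at least $1/2$. The prior probability that some two items differ by at most $\eta$ is $O(\eta)$, and the tail bound follows.

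The first three moment bounds follow by summing the tail, using $M\lesssim1/c$ for $\E M$. The last follows from the third with $u=L$.
\end{proof}

We also use the standard fact that replanning does not hurt, known from open-loop feedback control \cite{Bertsekas}.

\begin{lem}\label{lem:replan}
For every stopping time $\sigma\le\tau$, we have $R_{w,h}\le\E[U_\sigma+c\sigma]$.
\end{lem}

\begin{proof}
After item $i$ of $B^*$ is measured, the batch $B^*-\unit_i$ is allowed. By the tower property, $\max_j\mu_j+W-c\sum_jN_j$ is therefore a submartingale. Apply optional stopping at $\sigma$ and $\tau$, and use $W_\sigma\ge0=W_\tau$.
\end{proof}

\subsection{A Lower Bound for Every Width}

Write $\Pr_x$ for probability given the true values $x$. Draw all measurement errors in advance, and let $\bar\xi_{i,k}$ be the average of the first $k$ errors for item $i$. Define the event
\[
A_J=\{\,|\bar\xi_{i,k}|\le Jk^{-1/4}\text{ for all } i,k\,\}.
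\]
By the law of the iterated logarithm, $\Pr(A_J)\to1$ as $J\to\infty$. For fixed $J$ and $x$ in a fixed bounded set, Lemma~\ref{lem:cov}(a) shows that on $A_J$, throughout the run,
\begin{equation}\label{eq:track}
\bar y_i=x_i+O(t_i^{-1/4}),\qquad \mu_i=\bar y_i+O(1/t_i).
\end{equation}

\begin{thm}\label{th:depth}
For every nondegenerate normal prior, $R^*\gtrsim c^{2/3}$, and $R_{w,h}\gtrsim1/(H\ell)$ for all $w$ and $h$.
\end{thm}

\begin{proof}
Let $X$ be the set of $x$ with $x_1=x_2\in[0,1]$ and $x_j\in[-10j,1-10j]$ for $j\ge3$. Fix any policy, let $R(x)$ be its regret given $x$, and put $I(x)=\int_{-1}^1R(x+\theta\unit_1)\,d\theta$. The prior density is bounded below on compact sets, so $R\gtrsim\inf_{x\in X}I(x)$.

Fix $x\in X$ and an integer $m\ge1$, and let $p=\Pr_x(\tau\le m)$. The laws of the first $m$ steps under $x$ and $x+\theta\unit_1$ have relative entropy at most $m\theta^2/2$. By Pinsker's inequality, their total variation distance is at most $|\theta|\sqrt m/2$.

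Split the event $\{\tau\le m\}$ according to whether item 1 is selected. One part has probability at least $p/2$, and for one sign of $\theta$ it entails a loss of at least $|\theta|$. Its probability stays at least $p/4$ while $|\theta|\le p/(2\sqrt m)$. Therefore
\begin{equation}\label{eq:twopoint}
I(x)\ge p^3/(32m).
\end{equation}
If $p\le1/2$, then $\{\tau>m\}$ has probability at least $1/4$ while $|\theta|\le1/(2\sqrt m)$, so $I(x)\ge c\sqrt m/4$. Taking $m=T$ gives $I(x)\gtrsim1/T$ in both cases. This proves the first claim, and the second for $h\ge T$.

Now take the $(w,h)$-scheme with $h<T$. Let $t=\lceil Kh\ell\rceil$, for a large constant $K$ chosen last. By (\ref{eq:twopoint}) with $m=nt$, it suffices to show that $\Pr_x(M\le t)\gtrsim1$ for $x\in X$.

Suppose that $M>t$, and consider the first time an item of count $t$ is about to be measured. All counts are then at most $t$. By Lemmas~\ref{lem:step} and~\ref{lem:cov}(a), the top two items $i,j$ satisfy
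\begin{equation}\label{eq:close}
N_i,N_j\in[\delta t,t],\qquad|\mu_i-\mu_j|\le C/\sqrt{Kt}
\end{equation}
for all large $K$, where $\delta\in(0,1)$ and $C$ do not depend on $K$.

Let $E$ be the event that $\bar\xi_{1,k}\ge t^{-1/2}$ and $\bar\xi_{2,k}\le0$ for all integers $k\in[\delta t,t]$. For a standard Brownian motion $\beta$, scaling gives
\[
\Pr(E)\ge p_1:=\Pr\bigl(\beta(s)\ge s\text{ on }[\delta,1]\bigr)\,\Pr\bigl(\beta(s)\le0\text{ on }[\delta,1]\bigr)>0 .
\]
Choose $J$ with $\Pr(A_J)\ge1-p_1/2$. On $E\cap A_J$, for large $K$, (\ref{eq:track}) and (\ref{eq:close}) force $\{i,j\}=\{1,2\}$. But then $\mu_1-\mu_2\ge t^{-1/2}-O(1/t)$, which contradicts (\ref{eq:close}) for large $K$. So $M\le t$ on $E\cap A_J$, an event of probability at least $p_1/2$.
\end{proof}

\subsection{Two Items Suffice}

The bound of Theorem~\ref{th:depth} is attained as soon as a batch may contain two items.

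\begin{thm}\label{th:upper2}
For every nondegenerate normal prior, all $w\ge2$ and all $h$, we have $R_{w,h}\lesssim1/(H\ell)$. In particular, $R_{w,h}\asymp R^*\asymp c^{2/3}$ when $w\ge2$ and $h\ge T$.
\end{thm}

\begin{proof}
Let $\sigma$ be the first time at which the scheme stops or is about to measure an item of count $T$. Then $\sigma\le n\min(M,T)$, and Lemma~\ref{lem:tail} gives
\[
c\,\E\sigma\lesssim c\sqrt T\lesssim1/T\le1/(H\ell).
\]
By Lemma~\ref{lem:replan} and (\ref{eq:pairs}), it remains to bound the expected sum of $r$ over the leading pairs at time $\sigma$. Since $\ell\lesssim\sqrt{T/H}$, contributions of order $(HT)^{-1/2}$ are small enough.

\emph{Case $\sigma<\tau$.} This event is $\{M>T\}$ and has probability $O(T^{-1/2})$. On it, $W_\sigma\lesssim T^{-1/2}$ by Lemma~\ref{lem:step}(a). A leading pair with $z^2\ge\log(H/P)$ has $r\le P^{-1/2}e^{-z^2/2}\le H^{-1/2}$. Any other leading pair has $Q\le P\log(eH/P)\le H$. For such a pair, Lemma~\ref{lem:value} with $k=H$ gives
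\[
r\lesssim W_\sigma+2cH\lesssim T^{-1/2}\le H^{-1/2}.
\]
This case thus contributes $O((HT)^{-1/2})$.

\emph{Case $\sigma=\tau$.} Pairs with $Q\ge H\ell/12$ contribute $O(1/(H\ell))$, by Lemma~\ref{lem:tie}. For any other leading pair take $k=\min(H,\lceil Q\rceil)$. Then $6Q/k\le6+\ell/2$, and $k\lesssim Q$ because $Q\ge1/v^0$. The batch of $k$ measurements of each member is allowed, so its value is at most $2ck$. By Lemma~\ref{lem:value},
\[
r\lesssim cQ\sqrt{T/H}.
\]
Here $P\le Q\le T$. If $z^2<3\log(T/P)$, then $Q\le3P\log(eT/P)$. Otherwise $r\le PT^{-3/2}\le cP$ directly. In both cases, using $P\lesssim M$,
\[
r\lesssim c\sqrt{T/H}\;P\log(eT/P)\lesssim c\sqrt{T/H}\;T^{1/4}\min(M,T)^{3/4}.
\]
By Lemma~\ref{lem:tail}, the expectation is $O(cT/\sqrt H)=O((HT)^{-1/2})$.
\end{proof}

The $(2,T)$-scheme thus has regret of optimal order, also for the prior of Theorem~\ref{th:example}. It evaluates $O(n^2T^2)$ batches per step, against $(T+1)^n$ for the $(n,T)$-scheme.

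\subsection{One Item Does Not Suffice}

We now follow a run of width one closely enough to find $z^2$ at termination, up to an additive constant from above.

\begin{thm}\label{th:lower1}
For every nondegenerate normal prior and all $h$, we have $R_{1,h}\gtrsim c^{1/2}L^{1/4}$. In particular, the ratio of the blinkered regret to that of the fixed plan tends to infinity as $c\to0$.
\end{thm}

\begin{proof}
If $h<L$, Theorem~\ref{th:depth} gives $R_{1,h}\gtrsim L^{-2}$, so assume that $h\ge L$. Fix $x$ with $x_j\in[-10j,1-10j]$ for all $j$. These $x$ have positive prior probability. It therefore suffices to show that $U_\tau\gtrsim c^{1/2}L^{1/4}$ with $\Pr_x$-probability at least $1/2$. Fix $J$ with $\Pr(A_J)\ge3/4$, and define
\[
G=\sqrt{\min(N_1,N_2)}\;(\bar y_1-\bar y_2).
\]

\emph{Step 1: on $A_J$, all counts grow together to order $L$.} By (\ref{eq:track}), all gaps are bounded throughout the run. They are all at least $1$ once the least count $u$ exceeds a constant $u_0$.

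An item of count $u$ belongs to a leading pair, and that pair has $P\asymp u$. By Lemma~\ref{lem:cov}(c), $u$ measurements of one of its members are worth at least $f(au^{-1/2},C)\ge2e^{-C_2u}$, for some $C_2\ge1$. If $u\le L/(2C_2)$, this batch is allowed and costs at most $cL\le\sqrt c\le e^{-C_2u}$. Thus
\begin{equation}\label{eq:goon}
W\ge e^{-C_2u}\qquad\text{whenever } u\le L/(2C_2),
\end{equation}
and the scheme does not stop before $u>L/(2C_2)$.

Suppose that an item of count $t$ is measured. If $u\le u_0$, then (\ref{eq:goon}) and Lemma~\ref{lem:step}(a) give $t\lesssim1$. If $u>u_0$, that lemma gives $V(B^*)\lesssim e^{-at}$. As $V(B^*)>c$, it follows that $t\lesssim L$. It also follows that $t\lesssim u$: by (\ref{eq:goon}) if $u\le L/(2C_2)$, and from $t\lesssim L$ otherwise. So $\max_jt_j\lesssim\min(u,L)$ at all times.

Call a state \emph{late} if $a_1L\le N_j\le C_3L$ and $|\bar y_j-x_j|\le1$ for all $j$. On $A_J$, some count is $\gtrsim L$ in each of the following states: the one in which item 1 is measured for the last time, the corresponding one for item 2, and any state from which $G$ moves above $\sqrt L$. We can thus choose $a_1$ and $C_3$ so that, on $A_J$, these states and all subsequent ones are late.

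\emph{Step 2: decisions in a late state.} Here $\mu=\bar y+O(1/L)$. Item 1 leads, item 2 is the runner-up, and their gap satisfies $1\le\Delta\lesssim1$. Consider $k$ measurements of an item $i\in\{1,2\}$. By (\ref{eq:single}) and Lemma~\ref{lem:cov}(a), a leading pair that contains $i$ has
\[
b^{-2}=\bigl(1+O(1/L)\bigr)\,(t_i+t_i^2/k),
\]
uniformly in $k$. Any other leading pair has a smaller $b$. Put $F(t,k)=f((t+t^2/k)^{-1/2},\Delta)$. By (\ref{eq:pairs}),
\[
F(t_i+C,k)\le V(k\unit_i)\le nF(t_i-C,k).
\]
By (\ref{eq:shift}), $F(t+s,k)\le e^{-s/2}F(t,k)$ for $s\ge0$, so the factor $n$ can be absorbed into the shift:
\begin{equation}\label{eq:sandwich}
F(t_i+C_4,k)\le V(k\unit_i)\le F(t_i-C_4,k)\qquad\text{for all } k\ge1 .
\end{equation}

This has two consequences. First, if $t_1>t_2+2C_4$, then $V(k\unit_1)<V(k\unit_2)$ for all $k$, and item 1 is not measured. The same holds with the items exchanged. Applying this to the last measurement of each, we find that on $A_J$
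\begin{equation}\label{eq:balance}
|N_1-N_2|\le2C_4+1\qquad\text{at termination.}
\end{equation}

Second, if $i\in\{1,2\}$ is measured, then $V(k\unit_i)>ck$ for some $k$. By (\ref{eq:sandwich}) and (\ref{eq:f}),
\[
c\lesssim L^{-3/2}e^{-t_i\Delta^2/2}\,\frac{e^{-aL^2/k}}k\lesssim L^{-7/2}e^{-t_i\Delta^2/2}.
\]
Also $G^2\le t_i\Delta^2+O(1)$. So, for a suitable $C_5$, neither item 1 nor item 2 is measured in a late state in which
\[
G>\gamma:=\sqrt{2L-7\log L+C_5}.
\]

\emph{Step 3: the overshoot.} Initially $G=0$, and $G$ changes only when item 1 or 2 is measured. Since $\gamma\ge\sqrt L$, Steps 1 and 2 show that, on $A_J$, $G$ does not change after it first exceeds $\gamma$.

Under $\Pr_x$, given a history that ends in a late state, the next increment of $G$ is normal (or zero). Its mean and standard deviation are at most $\eta=CL^{-1/2}$. A normal variable $Y$ with mean at most $\gamma+\eta$ and standard deviation at most $\eta$ satisfies
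\[
\Pr(Y>\gamma+3\eta)\le e^{-2}\Pr(Y>\gamma),
\]
because $\phi(y+2)\le e^{-2}\phi(y)$ for $y\ge0$. Sum this inequality over the step at which $G$ first exceeds $\gamma$. It shows that, with probability at most $e^{-2}<1/4$, this step starts in a late state and ends above $\gamma+3\eta$. Hence, with probability at least $1/2$, the event $A_J$ holds and $0<G_\tau\le\gamma+3\eta$.

On that event, (\ref{eq:balance}) and Lemma~\ref{lem:cov}(a) show that the pair $\{1,2\}$ ends with $P=N_1/2+O(1)\asymp L$. Therefore
\[
z^2=G_\tau^2/2+O(1)\le L-\tfrac72\log L+O(1).
\]
By (\ref{eq:f}), $U_\tau\ge r\gtrsim L^{-3/2}e^{-z^2/2}\gtrsim L^{-3/2}\,c^{1/2}L^{7/4}=c^{1/2}L^{1/4}$.
\end{proof}

By Theorem~\ref{th:example}, a matching upper bound needs a condition on the prior. The free field condition is enough, however strong the dependencies.

\begin{thm}\label{th:upper1}
If the prior is a free field, then $R_{1,h}\lesssim1/(H\ell)+c^{1/2}L^{1/4}$ for all $h$.
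\end{thm}

\begin{proof}
By Lemma~\ref{lem:tail}, $c\,\E\tau\lesssim\sqrt c$. It remains to bound the expected sum of $r$ over the leading pairs at termination. Pairs with $Q\ge H\ell/100$ contribute $O(1/(H\ell))$, by Lemma~\ref{lem:tie}. Pairs with $z^2\ge2L$ have $r\lesssim c$.

For any other leading pair take $k=\min(H,\lceil Q\rceil)$. As the scheme has stopped, Lemma~\ref{lem:value} gives
\[
r\lesssim cQ\,e^{6Q/k}e^{(\rho^{-2}-1)z^2/2}.
\]
By (\ref{eq:f}), also $r\lesssim P^{1/2}Q^{-1}e^{-z^2/2}$. The geometric mean of the two bounds is
\begin{equation}\label{eq:gm}
r\lesssim c^{1/2}P^{1/4}\,e^{3Q/k}\,e^{(\rho^{-2}-2)z^2/4}.
\end{equation}

We first control the last factor. By Lemma~\ref{lem:cov}(d), $(\rho^{-2}-2)z^2\le\Delta^2/(v^0-v)$ when $v<v^0$. By Lemma~\ref{lem:cov}(c), the same quantity is $O(\Delta^2)$ when $v\ge v^0/2$. Hence, for some constant $a_2>0$,
\begin{equation}\label{eq:factor}
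e^{(\rho^{-2}-2)z^2/4}\le\exp\frac{\Delta^2}{4\max(v^0-v,\,a_2)}.
\end{equation}
If $P\ge L$, then $\Delta^2=z^2/P\le2$, and the right side is bounded.

For smaller $P$ we bound it in expectation. Fix the pair. Given the past, each increment of the mean of $D$ is centered normal, with variance equal to the decrease in $v$. After inserting independent Brownian bridges between the steps, we can write this mean as $\beta(v^0-v)$, where $\beta$ is a Brownian motion started at the prior mean of $D$. The right side of (\ref{eq:factor}) is then at most
\[
\Xi=e^{Y^2/4},\qquad Y=\sup_{0\le s\le v^0}\frac{|\beta(s)|}{\sqrt{\max(s,a_2)}} .
\]
The Borell--TIS inequality \cite[Theorem 2.1.1]{AT} states that the supremum of an almost surely bounded centered Gaussian process with variances at most $1$ has a finite mean, and exceeds that mean by $y$ with probability at most $e^{-y^2/2}$. It gives $\Pr(Y>C+y)\le2e^{-y^2/2}$, and so $\E\,\Xi\lesssim1$.

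Since $P\lesssim M$, (\ref{eq:gm}) becomes
\begin{equation}\label{eq:final}
r\lesssim c^{1/2}e^{3Q/k}\bigl(L^{1/4}\,\Xi\,\mathbf 1\{P<L\}+M^{1/4}\,\mathbf 1\{P\ge L\}\bigr).
\end{equation}
By Lemma~\ref{lem:tail}, the bracket has expectation $O(L^{1/4})$. Pairs with $Q\le H$ have $Q/k\le1$, and so contribute $O(c^{1/2}L^{1/4})$.

The remaining pairs have $H<Q<H\ell/100$, so that $e^{3Q/k}\le(eT)^{0.03}\lesssim c^{-0.02}$. If $H\le c^{-1/4}$, they contribute $O(c^{0.48}L^{1/4})$, whereas $1/(H\ell)\gtrsim c^{1/4}/L$. If $H>c^{-1/4}$, they have
\[
P\ge H/(1+2L)\ge c^{-1/5}\ge L,
\]
and hence $M\ge ac^{-1/5}$. By (\ref{eq:final}) and Lemma~\ref{lem:tail}, their contribution is then at most a constant times
\[
c^{0.48}\,\E[M^{1/4};\,M\ge ac^{-1/5}]\lesssim c^{0.53}L^{1/2}\lesssim c^{1/2}.\qedhere
\]
\end{proof}

Theorems~\ref{th:depth}--\ref{th:upper1} together give (\ref{eq:main}).

\section{RELATED WORK}

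The semi-myopic family and its four named schemes are from \cite{TS}. That paper bounds the loss of the blinkered scheme in two cases: a single unknown item, and free measurements under a budget and a submodularity assumption. Neither case covers several unknown items with costly measurements. The idea of stopping when no fixed sample size pays for itself goes back at least to Amster \cite{Amster}. Planning a batch and executing one of its elements is also used in Bayesian optimization \cite{Jiang}.

In ranking and selection, the pure myopic scheme is known as the knowledge gradient \cite{FPD}, with the stopping rule of \cite{FP08}. Its allocation and convergence rates without a stopping rule are studied in \cite{Ryzhov,LiGao}. Comparing the exponents of competing indices, as in Step 2 of Theorem~\ref{th:lower1}, is familiar from that work. Frazier and Powell \cite{FP10} treat the nonconcavity of VOI by a single-item lookahead, KG(*), which ranks batches by value per measurement.

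Chick and Frazier \cite{CF} and Hay et al.\ \cite{Hay} replace the single-item batch with an optimal sequential policy for one item, and support the resulting multi-item policies by experiments. Our theorems concern batches ranked by net value, and do not cover these variants. It is known qualitatively that single-item lookahead can miss useful information \cite{RVR}, and that batch VOI need not be submodular \cite{SS}. We know of no earlier determination of the resulting regret, or of its dependence on width and depth.

The benchmark orders are classical. For one unknown mean, the order $c^{1/2}$ follows from the standard fixed-sample analysis \cite{DeGroot}, and the scale $c^{2/3}$ comes from Chernoff's sequential test \cite{Chernoff}. See \cite{CLH} for a recent account of both problems, and \cite{FSS} for the optimal policy with two normal items in continuous time. Harding and Kandasamy \cite{HK} study the same objective without a prior, and give an elimination algorithm that is minimax optimal up to logarithmic factors. The reciprocal of the martingale in Lemma~\ref{lem:tie} is, up to a constant, a mixture likelihood ratio of the kind used by Robbins \cite{Robbins}.

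\section{CONCLUSION}

For normal beliefs, linear utility and cheap measurements, depth and width play different roles in a semi-myopic scheme. With width at least two, depth lowers the regret gradually until it reaches $c^{-2/3}$. Width affects the order of the regret only in the step from one item to two. The blinkered scheme stops too early even when items are independent, and is eventually beaten by a fixed plan. With two items, enough depth and the least-count rule, the regret is within a constant factor of optimal for each nondegenerate normal prior.

These results are asymptotic, and the constants depend on the prior and on $n$. They do not contradict the experiments of \cite{TS}, which used at most ten measurements in the simulated runs and a nonlinear utility. We have not determined the cost at which a second item starts to pay off in practice. Bounds uniform in the number of items, other utility functions, and other rules for choosing within a batch remain open.

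\end{document}
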